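# A short proof of the relevant components theorem for regression models.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helland (2000) reduces a random-x regression model by conditioning on a few linear combinations of the explanatory variables. His main theorem identifies the result with the population model of partial least squares, describes it by three equivalent parameter restrictions, and shows that the reducing space is unique. We prove the whole theorem by comparing a single subspace with its image under the covariance matrix. The proof uses no Vandermonde matrix or minimal polynomial, needs no separate treatment of multiple eigenvalues, and does not study the growth of the Krylov sequence. It also covers singular covariance matrices.

KEYWORDS AND PHRASES: invariant space; Krylov space; model reduction; partial least squares regression; random x; relevant components.

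## 1 Introduction.

Consider the regression model

$$\mathbf y=\mathbf X\beta+\mathbf e,\qquad \mathbf e\sim \mathrm N(\mathbf 0,\sigma^2\mathbf I),\tag{1}$$

where the $n$ rows of $\mathbf X$ are observations of a random $p$-vector $\mathbf x$. When $p$ is large, one may simplify (1) by restricting $\beta$, or by conditioning only on a shorter vector $\mathbf z=\mathbf R'\mathbf x$. Helland (2000) uses the prediction error to motivate a particular $\mathbf R$. His Theorem 5, which we take as the main result of that paper, determines the corresponding parameter restriction: $\beta$ is a combination of $k$ eigenvectors of the covariance matrix of $\mathbf x$. For the eigenvector characterization and for uniqueness, his proof refers to Helland (1990) and Næs and Helland (1993).

The earlier arguments that we know first locate the point where the Krylov spaces in equation (3) below stop growing. One way is to diagonalize the covariance matrix, merge equal eigenvalues, discard the irrelevant ones, and find the dimension by a Vandermonde or root counting argument; see Helland (1988, 1990) and Krämer (2005, Lemmas 3 and 4). Another goes through minimal polynomials; see Ipsen and Meyer (1998) and Saad (2003, Section 6.2). A third identifies the limit of the sequence with a smallest invariant space, or envelope; see von Rosen (1994) and Cook, Helland and Su (2013).

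Here we show that this stage can be left out. We keep $k$ fixed and observe that two of the restrictions are opposite inclusions between the same two spaces, which have equal dimension. The tools are standard. In particular, Helland himself uses a comparison of dimensions, and the eigenvector basis of an invariant space, in proving his Theorem 6 on several responses. Our contribution is to arrange these tools into a complete proof of Theorem 5 that needs none of the results cited above.

Section 2 gives the model and the conditions on $\mathbf R$. The theorem is stated and proved in Section 3. Section 4 treats singular covariance matrices and compares the proof with earlier ones.

## 2 The model and the conditions on R.

We have $n$ independent observations of a multinormal vector $(\mathbf x',y)'$ with mean zero. Put $\mathbf\Sigma=\mathrm V(\mathbf x)$ and $\sigma_{xy}=\mathrm{Cov}(\mathbf x,y)$. Until Section 4, $\mathbf\Sigma$ is positive definite. Define $\beta$ by

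$$\mathbf\Sigma\beta=\sigma_{xy}.$$

Then $y-\beta'\mathbf x$ is uncorrelated with $\mathbf x$, hence independent of it, so conditioning on $\mathbf X$ gives (1). We assume $\beta\ne\mathbf 0$. For $\beta=\mathbf 0$ all the restrictions below hold trivially, and the reducing space is $\{\mathbf 0\}$, of dimension zero.

For a matrix $\mathbf R$ of full column rank, the reduced model has the form

$$\mathbf y=\mathbf Z\gamma+\tilde{\mathbf e},\qquad \mathbf Z=\mathbf X\mathbf R,\qquad \tilde{\mathbf e}\sim\mathrm N(\mathbf 0,\tilde\sigma^2\mathbf I).\tag{2}$$

The restriction of (1) associated with $\mathbf R$ is

**Condition 1:** $\beta\in\mathrm{span}(\mathbf R)$.

Helland also writes this as $\mathbf U'\beta=\mathbf 0$, where $\mathbf U$ spans the orthogonal complement of $\mathrm{span}(\mathbf R)$. He builds $\mathbf R=\mathbf R_k$ through $p\times j$ matrices $\mathbf R_j$ of rank $j$, starting from an empty $\mathbf R_0$ and imposing

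**Condition P:** $\mathrm{span}(\mathbf R_{j+1})\subseteq\mathrm{span}(\sigma_{xy},\mathbf\Sigma\mathbf R_j)$ for $0\le j<k$.

This implies

$$\mathrm{span}(\mathbf R)=\mathrm{span}(\sigma_{xy},\mathbf\Sigma\sigma_{xy},\dots,\mathbf\Sigma^{k-1}\sigma_{xy}).\tag{3}$$

Indeed, the left side is contained in the right side by induction, and it has dimension $k$. We will assume only (3), so the $k$ vectors on the right are also allowed to be dependent.

A space $V$ is *invariant* if $\mathbf\Sigma V\subseteq V$. For invertible $\mathbf\Sigma$ this is the same as $\mathbf\Sigma V=V$.

## 3 The model with k relevant components.

**Theorem 1** (Helland, 2000, Theorem 5).

*Let $1\le k\le p$, and let $\mathbf R$ have full column rank and satisfy (3), as it does under Condition P.*

*(a) Each of the following is equivalent to Condition 1:*

*(i) $\mathbf\Sigma^k\beta\in\mathrm{span}(\beta,\mathbf\Sigma\beta,\dots,\mathbf\Sigma^{k-1}\beta)$.*

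*(ii) $\mathbf\Sigma^k\sigma_{xy}\in\mathrm{span}(\sigma_{xy},\mathbf\Sigma\sigma_{xy},\dots,\mathbf\Sigma^{k-1}\sigma_{xy})$.*

*(iii) $\beta\in\mathrm{span}(\mathbf v_1,\dots,\mathbf v_k)$ for some eigenvectors $\mathbf v_1,\dots,\mathbf v_k$ of $\mathbf\Sigma$.*

*The model conditioned on $\mathbf R'\mathbf x$ has the form (2). Under these restrictions, so has the model conditioned on $\mathbf x$.*

*(b) If the restrictions hold for $k$ and for no smaller number, then exactly one invariant space of dimension $k$ contains $\beta$. This space is $\mathrm{span}(\mathbf R)$, and it gives the regression variables $\mathbf z=\mathbf R'\mathbf x$ of (2).*

*(c) Under the restrictions, the spaces in (i) and (ii) both equal $\mathrm{span}(\mathbf R)$, and the eigenvectors in (iii) can be chosen to span this space. If $\mathbf R$ has rank $k$, as under Condition P or in case (b), then every choice of eigenvectors in (iii) spans it.*

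**Proof.**

Let $K$ be the space in (i). Since $\sigma_{xy}=\mathbf\Sigma\beta$,

$$K=\mathrm{span}(\beta,\mathbf\Sigma\beta,\dots,\mathbf\Sigma^{k-1}\beta),\qquad \mathbf\Sigma K=\mathrm{span}(\mathbf\Sigma\beta,\dots,\mathbf\Sigma^{k}\beta)=\mathrm{span}(\mathbf R).$$

*Step 1.* The two lists differ only in that the first has $\beta$ and the second has $\mathbf\Sigma^k\beta$. So Condition 1 says $K\subseteq\mathbf\Sigma K$, and (i) says $\mathbf\Sigma K\subseteq K$. As $\mathbf\Sigma$ is one-to-one, the two spaces have equal dimension, and each inclusion is equivalent to

$$\mathbf\Sigma K=K.\tag{4}$$

So is (ii), which is (i) multiplied by $\mathbf\Sigma$.

*Step 2.* Under (4), $\mathbf\Sigma$ is a symmetric map of $K$ into itself, so $K$ has a basis of eigenvectors (the spectral theorem, proved in Appendix 1). Since $\beta\in K$ and $\dim K\le k$, this gives (iii), repeating a vector if necessary. Conversely, assume (iii), with eigenvalues $\lambda_1,\dots,\lambda_k$. The product $(\mathbf\Sigma-\lambda_1\mathbf I)\cdots(\mathbf\Sigma-\lambda_k\mathbf I)$ annihilates every $\mathbf v_j$, hence also $\beta$, and multiplying it out gives (i). This proves the equivalences in (a) and the first sentence of (c).

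*Step 3.* Assume (4). Every invariant space containing $\beta$ contains $K$. So if $\dim K=k$, then $K$ is the only such space of dimension at most $k$, and in particular it equals the span in (iii). This completes (c). It also gives (b): by Step 2, (iii) holds with $\dim K$ in place of $k$, so a minimal $k$ equals $\dim K$.

*Step 4.* It remains to compare the two models. With $\gamma=(\mathbf R'\mathbf\Sigma\mathbf R)^{-1}\mathbf R'\mathbf\Sigma\beta$, the normal variable $y-\gamma'\mathbf z$ is uncorrelated with $\mathbf z$, hence independent of it. Conditioning on $\mathbf Z$ therefore gives (2). Under Condition 1 the formula for $\gamma$ gives $\mathbf R\gamma=\beta$. Then $\mathbf X\beta=\mathbf Z\gamma$, and (1) is the same equation (2), with $\tilde\sigma^2=\sigma^2$.

$\diamond$

**Remarks.**

1. Restriction (iii) is unchanged if the $k$ eigenvectors are required to be linearly independent. Under (4) the orthogonal complement of $K$ is invariant, by symmetry of $\mathbf\Sigma$. It therefore has a basis of eigenvectors, from which $k-\dim K$ vectors can be added.

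2. The rank assumption in the last sentence of (c), which Helland makes throughout, cannot be dropped. For $\mathbf\Sigma=\mathbf I$ and $k=2$, the space $K$ is a line, while two independent eigenvectors span a plane. Such a larger space can still be used for the reduction, since Step 4 applies to every $\mathbf R$ of full column rank satisfying Condition 1.

The dimension formula on which the spectral proofs are based now comes out as a consequence.

**Corollary 1.**

*Let $m$ be the number of eigenspaces of $\mathbf\Sigma$ that are not orthogonal to $\beta$. The restrictions hold if and only if $k\ge m$, and the space (3) has dimension $\min(k,m)$.*

**Proof.**

The vector $\beta$ is the sum of its $m$ nonzero projections on the eigenspaces, while a combination of $k$ eigenvectors has at most $k$ such projections. So (iii) means $k\ge m$. By Step 3, the vectors $\beta,\dots,\mathbf\Sigma^{m-1}\beta$ form a basis of an invariant space. Hence $\dim\mathbf\Sigma K=\dim K=\min(k,m)$ for every $k$.

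$\diamond$

## 4 Singular covariance matrices and discussion.

Helland states without proof that the essential results remain true for singular $\mathbf\Sigma$. The argument above gives this directly. If $\mathbf\Sigma\mathbf a=\mathbf 0$, then $\mathbf a'\mathbf x=0$ almost surely, so $\mathbf a'\sigma_{xy}=0$. Hence $\sigma_{xy}\in\mathrm{span}(\mathbf\Sigma)$, and $\mathbf\Sigma\beta=\sigma_{xy}$ has exactly one solution in $\mathrm{span}(\mathbf\Sigma)$.

**Corollary 2.**

*With this choice of $\beta$, Theorem 1 holds for singular $\mathbf\Sigma$.*

**Proof.**

All the vectors $\mathbf\Sigma^j\beta$ lie in $\mathrm{span}(\mathbf\Sigma)$, on which $\mathbf\Sigma$ is positive definite. This gives the injectivity used in Step 1 and the invertibility of $\mathbf R'\mathbf\Sigma\mathbf R$ used in Step 4. Definiteness is used nowhere else.

$\diamond$

The choice of solution matters. For $\mathbf\Sigma=\mathrm{diag}(1,0)$, $\beta=(1,1)'$ and $k=1$, restriction (ii) holds and (i) fails. Normality enters the proof only in Step 4, so the statements about restrictions and spaces hold for every distribution with finite second moments.

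The saving over the earlier arguments can be described as follows.

- The spectral proofs construct the relevant eigenvectors first, and must then show that they lie in the Krylov space. This is where the merging of equal eigenvalues and the Vandermonde argument are needed. Here the eigenvectors are chosen inside $K$, so there is nothing to show.
- The minimal polynomial proofs establish how the Krylov spaces grow and stop, and use a nonzero constant term to reach Condition 1. Here Step 1 gives both directions at once, for every $k$.
- The invariant space proofs are the closest to ours. They characterize the limit of the Krylov sequence, whereas we need only one space and no limit.

The product in Step 2 is the familiar terminating polynomial of conjugate gradients and partial least squares; see for instance Blazère, Gamboa and Loubes (2014).

The spectral theorem cannot be bypassed. For $k=p$, restriction (i) holds for every $\beta$ by the Cayley–Hamilton theorem, so Theorem 1 itself asserts that the eigenvectors of $\mathbf\Sigma$ span $\mathbb R^p$. Every proof must therefore use or reprove that fact.

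Our descriptions of the older arguments rest partly on later accounts and on recollection, not on a line by line comparison with each original. Since the tools are classical, we cannot exclude that the same arrangement has been noticed before.

## Appendix 1. Eigenvector bases of invariant spaces.

For completeness we prove the fact used in Step 2: *if $\mathbf\Sigma$ is symmetric and $\mathbf\Sigma K\subseteq K$, then $K$ has an orthonormal basis of eigenvectors of $\mathbf\Sigma$.* The argument is known. It combines compactness and plane rotations, as in Wilf (1981), with the weighted trace of Brockett (1991).

The orthonormal bases $\mathbf v_1,\dots,\mathbf v_r$ of $K$ form a compact set, so one of them maximizes $\sum_j j\,\mathbf v_j'\mathbf\Sigma\mathbf v_j$. For $i\ne j$, replace $\mathbf v_i$ and $\mathbf v_j$ by

$$\mathbf v_i\cos t+\mathbf v_j\sin t\qquad\text{and}\qquad \mathbf v_j\cos t-\mathbf v_i\sin t.$$

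The derivative of the sum at $t=0$ is $2(i-j)\mathbf v_i'\mathbf\Sigma\mathbf v_j$, and it must vanish. Thus $\mathbf\Sigma\mathbf v_j$ lies in $K$ and is orthogonal to every $\mathbf v_i$ with $i\neq j$. It is therefore a multiple of $\mathbf v_j$.

$\diamond$
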